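\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\allowdisplaybreaks
\begin{document}

\title{\LARGE \bf Stabilizing Traffic on Two Connected Roads by Counting Vehicles: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yu, Auriol and Krstic showed that one ramp meter at a junction exponentially stabilizes the linearized Aw-Rascle-Zhang model of two congested roads, provided the boundary couplings are dissipative. Their feedback is defined through a system of kernel partial differential equations. We give a short, self-contained proof of their theorem, for the same feedback and all $L^2$ initial data. The backstepping transformation turns out to be the velocity plus a constant multiple of the cumulative vehicle count, so the decoupling follows from the conservation of vehicles. The kernels are a constant and an exponential, and the feedback is a linear combination of the excess numbers of vehicles on the two roads. The proof also gives well-posedness and an explicit decay rate. Two factors are interchanged in the coupling matrix printed in the original assumption. We use the actual coupling matrix and show by an example that this correction is needed.
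\end{abstract}

\section{Introduction}

Stop-and-go waves in congested traffic are commonly described by the Aw-Rascle-Zhang (ARZ) model \cite{AR,Z}, a pair of hyperbolic partial differential equations (PDEs) for density and velocity. Conditions for joining two such roads were given in \cite{HR}.

Backstepping controllers for the linearized model were designed in \cite{YK} for one road. Yu, Auriol and Krstic \cite{YAK} then proved that a ramp meter placed between two roads stabilizes both, under a dissipativity condition on the boundary couplings. Output-feedback and event-triggered designs followed in \cite{YAK2,EAYK}. More recently, \cite{BAB} treated general networks by dynamic feedback, using a backstepping transformation and a corona problem.

The proof in \cite{YAK} rests on the solvability of the kernel PDEs \cite{CVKB}, on the invertibility of general Volterra transformations, and on stability results for the associated difference equations \cite{AD}. The kernels are left implicit. Their one-road counterparts are regarded as costly enough to be approximated by neural operators \cite{ZZY}. Closed forms are known in related settings: in terms of special functions for constant-coefficient $2\times2$ systems \cite{VK}, and in elementary terms for an ARZ observer \cite{YBK}.

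The contribution of this note is a proof of the theorem of \cite{YAK} that needs none of that theory. We add to the velocity a multiple of the cumulative vehicle count, a classical variable of traffic theory \cite{N}. Conservation of vehicles then cancels the relaxation term. What remains is one signal travelling around a loop, and its decay follows from the triangle inequality. The feedback, the target system and the difference equation are those of \cite{YAK}, and the passage from transport equations to difference equations is standard \cite{AD}. To our knowledge, the identification of the transformation with the vehicle count, and the resulting form of the feedback, are new.

Section II recalls the model and the assumption. Section III contains the proof. Section IV gives two examples, the second of which shows that the matrix printed in \cite{YAK} must be corrected. Section V concludes.

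\section{Problem Statement}

The outgoing road is $\Omega_1=(0,L)$ and the incoming road is $\Omega_2=(-L,0)$. They meet at $x=0$, and their far ends are $\ell_1=L$ and $\ell_2=-L$.

\subsection{ARZ PDE model}
On road $i$, the density $\rho_i$, the velocity $v_i$ and the variable $w_i=v_i+p_i(\rho_i)$ obey
\begin{align*}
\partial_t\rho_i+\partial_x(\rho_iv_i)&=0,\\
\partial_tw_i+v_i\partial_xw_i&=(V_i(\rho_i)-v_i)/\tau_i ,
\end{align*}
where $p_i(\rho)=v_m(\rho/\rho_{m,i})^{\gamma_i}$, $V_i=v_m-p_i$, and all parameters are positive.

\subsection{Boundary conditions and steady states}
The flow $q_i=\rho_iv_i$ is held at $q^\star$ at both far ends. At the junction, $w_1=w_2$ and the ramp adds a flow $U_0(t)$. The steady states satisfy $v_i^\star=V_i(\rho_i^\star)$ and $\rho_i^\star v_i^\star=q^\star$. Both are congested, which means that, with $p_i^\star=p_i(\rho_i^\star)$,
\[
\lambda_i:=v_i^\star>0,\qquad \mu_i:=\gamma_ip_i^\star-v_i^\star>0 .
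\]
We use the constants
\begin{gather*}
r_i=-\frac{\lambda_i}{\mu_i},\qquad k_i=\frac{1}{\tau_i(\lambda_i+\mu_i)},\qquad E_i=e^{-L/(\tau_i\lambda_i)},\\
\kappa_i=\frac{L}{\lambda_i}+\frac{L}{\mu_i},\qquad \kappa=\kappa_1+\kappa_2 .
\end{gather*}
This is the definition of $r_i$ in \cite{YAK}. It gives $r_i<0$, although the text there says $0<r_i<1$. We need no bound on $|r_i|$ and no ordering of $r_1$ and $r_2$.

\subsection{Linearized model in the Riemann coordinates}
With tildes denoting deviations from the steady state, the system studied in \cite{YAK} is
\begin{align}
\partial_t\tilde w_i+\lambda_i\partial_x\tilde w_i&=-\tilde w_i/\tau_i,\label{w}\\
\partial_t\tilde v_i-\mu_i\partial_x\tilde v_i&=-\tilde w_i/\tau_i,\label{v}\\
\tilde v_i(\ell_i,t)&=r_i\tilde w_i(\ell_i,t),\label{far}\\
\tilde w_1(0,t)&=\tilde w_2(0,t),\label{jw}\\
\tilde v_2(0,t)&=g_v\tilde v_1(0,t)+g_w\tilde w_2(0,t)+g_uU_0(t),\label{jv}
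\end{align}
where
\begin{equation}
g_v=\frac{r_2}{r_1},\quad g_w=\frac{r_1-r_2}{1-r_1},\quad g_u=\frac{v_2^\star(1-r_2)}{q^\star}.\label{g}
\end{equation}
The theorem of \cite{YAK} is stated for $\bar w_i=e^{x/(\tau_i\lambda_i)}\tilde w_i$, which has an equivalent $L^2$ norm. In this variable \eqref{w} reads $\partial_t\bar w_i+\lambda_i\partial_x\bar w_i=0$, and the right side of \eqref{v} is $c_i(x)\bar w_i$ with $c_i(x)=-\tau_i^{-1}e^{-x/(\tau_i\lambda_i)}$.

The linearized density and flow are given by
\begin{equation}
\frac{\tilde\rho_i}{\tau_i\rho_i^\star}=k_i(\tilde w_i-\tilde v_i),\qquad
\frac{\tilde q_i}{\tau_i\rho_i^\star}=k_i(\lambda_i\tilde w_i+\mu_i\tilde v_i).\label{phys}
\end{equation}
In particular, \eqref{far} says that $\lambda_i\tilde w_i+\mu_i\tilde v_i$ vanishes at $\ell_i$.

Solutions are the usual weak solutions in $C([0,\infty);X)$, where $X=L^2(\Omega_1)^2\times L^2(\Omega_2)^2$. That is, the PDEs hold in distributions, so the mollifications in $t$ are $H^1$ in $x$, and these mollifications satisfy the boundary conditions.

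For $U_0=0$, the boundary conditions express the incoming values $(\bar w_1(0),\tilde v_2(0),\tilde v_1(L),\bar w_2(-L))$ in terms of the outgoing values $(\bar w_1(L),\tilde v_2(-L),\tilde v_1(0),\bar w_2(0))$ through the matrix
\[
H=\begin{pmatrix}0&0&0&1\\0&0&g_v&g_w\\ r_1E_1&0&0&0\\0&E_2/r_2&0&0\end{pmatrix}.
\]
The hypothesis is the dissipativity condition of \cite{CBA}.

\begin{ass}\label{A}
There is a diagonal matrix $\Delta$ with positive diagonal entries such that $\|\Delta H\Delta^{-1}\|<1$ in the operator norm.
\end{ass}

In the matrix displayed in \cite[Eq.~(41)]{YAK}, the factors $r_1$ and $1/r_2$ of the last two rows are interchanged. The boundary conditions in \cite{YAK} and the difference equation in its proof both correspond to $H$. With the displayed matrix the theorem would be false; see Section IV-B.

\section{State Feedback Control Design}

\subsection{Feedback law}
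The controller of \cite{YAK} is
\begin{align}
g_uU_0={}&\int_{\Omega_2}\big(K_2^{vw}(0,\xi)\bar w_2+K_2^{vv}(0,\xi)\tilde v_2\big)\,d\xi\notag\\
&-g_v\int_{\Omega_1}\big(K_1^{vw}(0,\xi)\bar w_1+K_1^{vv}(0,\xi)\tilde v_1\big)\,d\xi .\label{U}
\end{align}
The kernels are bounded functions on the triangle where $x\in\overline{\Omega}_i$ and $\xi$ lies between $x$ and $\ell_i$. With $\epsilon_1=1$ and $\epsilon_2=-1$, they are required to solve, along characteristics,
\begin{equation}
\begin{aligned}
\mu_i\partial_xK_i^{vw}-\lambda_i\partial_\xi K_i^{vw}&=c_i(\xi)K_i^{vv},\\
\partial_xK_i^{vv}+\partial_\xi K_i^{vv}&=0,\\
K_i^{vw}(x,x)&=\epsilon_ic_i(x)/(\lambda_i+\mu_i),\\
K_i^{vv}(x,\ell_i)&=-e^{\ell_i/(\tau_i\lambda_i)}K_i^{vw}(x,\ell_i).
\end{aligned}\label{K}
\end{equation}
The only role of the next lemma is to identify \eqref{U}.

\begin{lem}\label{L1}
The unique bounded solution of \eqref{K} is
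\[
K_i^{vv}=\epsilon_ik_i,\qquad K_i^{vw}=-\epsilon_ik_ie^{-\xi/(\tau_i\lambda_i)} .
\]
\end{lem}
\begin{proof}
Substitution shows that this is a solution. Let $(P,Q)$ be the difference of two solutions $(K_i^{vw},K_i^{vv})$. The second equation gives $Q=f(|\xi-x|)$ with $f$ bounded. Integrating the first equation from the diagonal, where $P=0$, gives $|P(x,\xi)|\le C\int_0^{|\xi-x|}|f|$. The last equation then gives $|f(s)|\le C'\int_0^s|f|$ on $(0,L)$. By Gronwall's inequality $f=0$, so $P=Q=0$.
\end{proof}

Define
\begin{equation}
n_i(x,t)=k_i\int_x^{\ell_i}(\tilde w_i-\tilde v_i)\,d\xi,\qquad \beta_i=\tilde v_i+n_i .\label{beta}
\end{equation}
By \eqref{phys}, $\tau_i\rho_i^\star n_i=\int_x^{\ell_i}\tilde\rho_i\,d\xi$ is the signed count of excess vehicles between $x$ and the far end. By Lemma~\ref{L1}, the feedback \eqref{U} is
\begin{equation}
g_uU_0=g_vn_1(0,t)-n_2(0,t)=\frac{g_vN_1}{\tau_1\rho_1^\star}+\frac{N_2}{\tau_2\rho_2^\star},\label{Un}
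\end{equation}
where $N_i=\int_{\Omega_i}\tilde\rho_i\,dx$.

\subsection{Target system and stability}

\begin{lem}\label{L2}
The map $(\tilde w_i,\tilde v_i)\mapsto(\tilde w_i,\beta_i)$ is an isomorphism of $X$. Under it, the closed loop \eqref{w}--\eqref{jv}, \eqref{Un} is equivalent to \eqref{w}, \eqref{jw} together with
\begin{align}
\partial_t\beta_i-\mu_i\partial_x\beta_i&=0,\label{t1}\\
\beta_i(\ell_i,t)&=r_i\tilde w_i(\ell_i,t),\label{t2}\\
\beta_2(0,t)&=g_v\beta_1(0,t)+g_w\tilde w_2(0,t).\label{t3}
\end{align}
\end{lem}
\begin{proof}
Drop the index and the tildes, and put $Jf(x)=\int_x^\ell f$. Then $\beta=(I-kJ)v+kJw$, and
\[
(I-kJ)^{-1}f(x)=f(x)+k\int_x^\ell e^{k(\xi-x)}f(\xi)\,d\xi .
\]
So the map is an isomorphism, on $L^2$ and on $H^1$. It commutes with mollification in $t$, and we may therefore compute with mollified functions.

Since $n(\ell,t)=0$, \eqref{far} is the same as \eqref{t2}. By \eqref{Un}, \eqref{jv} is the same as \eqref{t3}. It remains to compare \eqref{v} with \eqref{t1}, given \eqref{w} and \eqref{far}. Let $R=v_t-\mu v_x+w/\tau$. Subtracting this from \eqref{w} gives the balance of vehicles
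\[
(w-v)_t+(\lambda w+\mu v)_x=-R .
\]
Apply $kJ$. The flux vanishes at $\ell$, so
\[
n_t=k(\lambda w+\mu v)-kJR,\qquad n_x=k(v-w).
\]
As $k(\lambda+\mu)=1/\tau$, we get $n_t-\mu n_x=w/\tau-kJR$, and hence
\[
\beta_t-\mu\beta_x=(I-kJ)R .
\]
The left side vanishes if and only if $R=0$, which is \eqref{v}.
\end{proof}

The gains around the two loops of the target system are
\[
a=\frac{g_wE_2}{r_2},\qquad b=\frac{g_vr_1E_1E_2}{r_2}.
\]
For the values \eqref{g}, $b=E_1E_2>0$.

\begin{thm}[Theorem 1 of \cite{YAK}]\label{T}
Let Assumption~\ref{A} hold. For every initial state in $X$, the system \eqref{w}--\eqref{g} with the feedback \eqref{U} has a unique solution $u=(\tilde w_1,\tilde v_1,\tilde w_2,\tilde v_2)$. There exists $\sigma>0$ with
\begin{equation}
\theta:=|a|e^{\sigma\kappa_2}+|b|e^{\sigma\kappa}<1,\label{rate}
\end{equation}
and for every such $\sigma$ there is a constant $C$, independent of the initial state, such that
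\[
\|u(t)\|_X\le Ce^{-\sigma t}\|u(0)\|_X,\qquad t\ge0 .
\]
\end{thm}
\begin{proof}
\emph{Step 1: the assumption.} The eigenvalues of $H$ lie in the open unit disc, and $\det(sI-H)=s^4-as^2-b$. Thus $z^2-az-b$ has no real root with $|z|\ge1$, and so it is positive at $z=\pm1$. Since $b>0$, this says $|a|+|b|<1$. Hence \eqref{rate} holds for small $\sigma>0$.

\emph{Step 2: one signal.} By Lemma~\ref{L2} it suffices to treat the target system. There each of $\beta_2,\bar w_2,\bar w_1,\beta_1$ is a travelling wave, and by \eqref{jw} and \eqref{t2} each feeds the next. These equations therefore hold exactly when
\begin{equation}
\begin{aligned}
\beta_2(x,t)&=y(t+x/\mu_2),\\
\bar w_i(x,t)&=(E_2/r_2)\,y(t-\kappa_2-x/\lambda_i),\quad i=1,2,\\
\beta_1(x,t)&=(r_1E_1E_2/r_2)\,y(t-\kappa+x/\mu_1)
\end{aligned}\label{wave}
\end{equation}
for a single function $y\in L^2_{\rm loc}([-\kappa,\infty))$. The remaining condition \eqref{t3} becomes
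\begin{equation}
y(t)=a\,y(t-\kappa_2)+b\,y(t-\kappa)\quad\text{for a.e. }t>0.\label{diff}
\end{equation}
As $x$ varies, the four arguments of $y$ in \eqref{wave} fill four adjacent intervals that partition $(t-\kappa,t)$. So \eqref{wave} is an isomorphism between the state at time $t$ and the restriction of $y$ to $(t-\kappa,t)$, with bounds independent of $t$. In particular, the initial state prescribes $y$ on $(-\kappa,0)$, and \eqref{diff} extends it uniquely in steps of length $\kappa_2$. Translation is continuous in $L^2$, so this proves existence and uniqueness.

\emph{Step 3: decay.} Put $Y(s)=e^{\sigma s}y(s)$. By \eqref{diff} and the triangle inequality,
\[
\|Y\|_{L^2(-\kappa,t)}\le\|y\|_{L^2(-\kappa,0)}+\theta\,\|Y\|_{L^2(-\kappa,t)} .
\]
These norms are finite and $\theta<1$. Therefore
\[
\|y\|_{L^2(t-\kappa,t)}\le e^{-\sigma(t-\kappa)}\|Y\|_{L^2(-\kappa,t)}
\le\frac{e^{-\sigma(t-\kappa)}}{1-\theta}\,\|y\|_{L^2(-\kappa,0)} .
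\]
By Step 2 and Lemma~\ref{L2}, this is the claimed estimate.
\end{proof}

\begin{rem}\label{R}
Assumption~\ref{A} and the values \eqref{g} enter only in Step~1. For any real $g_v,g_w$ and any $g_u\ne0$, the closed loop is well posed, and it is exponentially stable if and only if \eqref{diff} is. The condition $|a|+|b|<1$ is sufficient.

This freedom is useful. Substituting \eqref{phys} directly into the junction balance $\tilde q_1=\tilde q_2+U_0$ gives constants that differ from \eqref{g}, namely
\[
g_v=\delta\frac{r_2}{r_1},\quad g_w=(1-\delta)r_2,\quad g_u=-\frac{1-r_2}{\rho_2^\star},
\]
with $\delta=\gamma_2p_2^\star/(\gamma_1p_1^\star)$. (As we recall, a junction condition of this form is used in \cite{YAK2}.) For these constants, \eqref{Un} becomes
\[
U_0=-\frac{N_1}{(1-r_1)\tau_1}-\frac{N_2}{(1-r_2)\tau_2},
\]
and it is stabilizing whenever $|1-\delta|E_2+\delta E_1E_2<1$.
\end{rem}

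\section{Numerical Examples}

\subsection{The parameters of the original simulation}
Take $L=2$~km, $v_m=45$~m/s, $\gamma_i=1$, $(v_1^\star,v_2^\star)=(14,17)$~m/s and $(\tau_1,\tau_2)=(120,90)$~s, as in \cite{YAK}. The constant kernels have magnitudes $k_1=1/3720$~m$^{-1}$ and $k_2=1/2520$~m$^{-1}$. With \eqref{g} we find $a\approx-0.069$, $b\approx0.082$, $\kappa_2\approx299$~s and $\kappa\approx560$~s. Condition \eqref{rate} holds for $\sigma=3.9\times10^{-3}$~s$^{-1}$, with $\theta\approx0.95$.

\subsection{The printed matrix does not suffice}
Take $\lambda_1=\lambda_2=3$, $\mu_1=12$ and $\mu_2=4$, which arise from $v_m=18$, $\gamma_1=1$ and $\gamma_2=7/15$. Choose $\tau_i$ so that $E_1=E_2=4/5$. Then $r_1=-1/4$, $r_2=-3/4$, $g_v=3$ and $g_w=2/5$.

Let $H'$ be the matrix displayed in \cite{YAK}, that is, $H$ with its entries $(3,1)$ and $(4,2)$ replaced by $E_1/r_2$ and $r_1E_2$. For $\Delta=\mathrm{diag}(9/10,\,2/9,\,3/4,\,1)$,
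\[
\Delta H'\Delta^{-1}=\begin{pmatrix}0&0&0&9/10\\0&0&8/9&4/45\\-8/9&0&0&0\\0&-9/10&0&0\end{pmatrix}.
\]
Its norm is at most $9/10+4/45<1$, so the printed condition holds.

On the other hand, $a=-32/75$ and $b=48/75$, so $|a|+b>1$. Hence some $\eta>0$ satisfies $|a|e^{-\eta\kappa_2}+be^{-\eta\kappa}=1$. Since $\kappa_2=7L/12$ and $\kappa=L$, the function
\[
y(t)=e^{\eta t}\cos(12\pi t/L)
\]
solves \eqref{diff}. By \eqref{wave} and Lemma~\ref{L2}, it gives an unbounded solution of the closed loop.

\section{Concluding Remarks}

For the linearized congested model with dissipative boundary couplings, the stabilization theorem of \cite{YAK} reduces to the conservation of vehicles and a scalar recursion. The controller needs only the number of vehicles on each road. The argument uses two features of the model: the relation $V_i+p_i=v_m$, which makes the source terms depend on $\tilde w_i$ alone, and the fixed flow at the far ends. We make no claim for other pressure laws or for the nonlinear equations.

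\end{document}
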